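# Martingales and bubbles in the dual of the transaction costs problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimal terminal wealth under proportional transaction costs, in a Brownian market with any number of stocks, bounded coefficients and non-degenerate volatility. The dual problem is solved by a local martingale deflator, and we ask when this is a true martingale. For every utility on the solvency cone satisfying mild Inada-type conditions, its cash component is a martingale strictly before the horizon. For utility of liquidation value, that component is a martingale up to the horizon. Suppose instead that the final position is marked to market and relative risk aversion is bounded. Then the deflator is a martingale if and only if the optimal final position almost surely contains no debt and no short sale. In particular, in the Black–Scholes model with power or logarithmic utility of marked-to-market wealth and Merton proportion above one, it is a strict local martingale whenever the horizon exceeds an explicit threshold.

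## 1 Introduction.

Convex duality replaces the choice of a portfolio by the choice of a deflator. The optimal deflator describes the investor's marginal prices, but it defines a pricing measure only if it is a true martingale. For markets with transaction costs, Cvitanic & Karatzas (1996) and Kabanov (1999) assumed that the dual problem has a solution in its original domain. Cvitanic & Wang (2001), Deelstra, Pham & Touzi (2001) and Campi & Owen (2011) avoided the assumption by enlarging the domain. The last paper gives an example, within a general bid-ask framework, in which the minimiser loses mass.

Klein & Rogers (2007) return to the Cvitanic–Karatzas model with bounded coefficients, and allow utility to depend on the whole terminal position in the solvency cone. Their Lagrangian method produces a set of exponential martingales. They replace its solid hull by the closure in measure, leaving open whether this adds anything. Can the optimal deflator really lose mass in so tame a market, and does this depend on how the terminal position is valued?

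The answer to both questions is yes. We work with $d$ stocks and no running consumption. Theorem 1 shows that the cash component can lose mass only at the horizon $T$. Theorem 2 shows that it loses none if the position is liquidated, for any utility satisfying the Inada conditions.

Theorem 3 is the main result. Suppose that the position is marked to market and relative risk aversion is bounded. Then mass is lost exactly when the investor may finish with a negative holding, and at a trading time $t$ the fraction which survives is of exact order $\sqrt{T-t}$. Corollary 1 exhibits the loss in the Black–Scholes model, even for logarithmic utility. So the closure taken by Klein & Rogers cannot be dispensed with.

The closest earlier result is that of Czichowsky, Schachermayer & Yang (2017). For one continuous stock without unbounded profit with bounded risk, and utility of liquidation value, they show that the optimal deflator is a *local* martingale. Explicit dual optimisers are known in infinite-horizon Black–Scholes problems; see Gerhold, Muhle-Karbe & Schachermayer (2013).

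Without frictions, Kramkov & Schachermayer (1999) construct markets in which mass is lost. Kramkov & Weston (2016) exclude the loss under a Muckenhoupt condition and two-sided bounds on risk aversion, and we follow their device of dominating a deflator by the conditional expectation of its terminal value. Larsen, Soner & Žitković (2016) trace a loss of mass to a discontinuity of the value function at the horizon, caused by an unspanned endowment. Our examples are similar in spirit, but they have no endowment and need only one Brownian motion.

Section 2 sets up the problem, Section 3 treats general utilities, and Section 4 treats the two valuation rules. Auxiliary proofs are in the Appendix.

## 2 Two examples and their dual problem.

### 2.1 The market

The filtration is the augmented filtration of a finite-dimensional Brownian motion $W$ on $[0,T]$. We write $E_t$ and $P_t$ for conditional expectation and probability. The prices satisfy
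$$dS^i_t=S^i_t(\rho^i_t\,dt+\sigma^i_t\cdot dW_t),\qquad S^i_0=1,\qquad i=0,\dots,d,$$
where $S^0$ is the bank account: $\rho^0=r$ and $\sigma^0=0$. Throughout we make

ASSUMPTION (B): the coefficients are previsible and bounded, and the matrix $(\sigma^i\cdot\sigma^j)_{i,j\ge1}$ has a bounded inverse.

A transfer from asset $i$ to asset $j\neq i$ incurs a constant proportional cost $\lambda^{ij}>0$. The solvency cone $C$ is generated by the unit vectors $e_i$ and the vectors $(1+\lambda^{ij})e_i-e_j$. We write $x\preceq x'$ if $x'-x\in C$. The dual cone is
$$C^*=\{y\in\mathbb R^{d+1}_+:\ y^j\le(1+\lambda^{ij})y^i\ \text{ for } i\ne j\}.$$
Thus $e_i\in\operatorname{int}C$, $\mathbf 1\in\operatorname{int}C^*$, and the coordinates of a point of $C^*$ are comparable to one another. For $d=1$ we write $1+\lambda^{01}=1+\delta$ and $1+\lambda^{10}=(1-\varepsilon)^{-1}$, which gives the market of Klein & Rogers (2007, Section 2.2).

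The *book value* and the *liquidation value* of a position are
$$b(x)=\mathbf 1\cdot x,\qquad \ell(x)=\max\{k: ke_0\preceq x\}=\min_{y\in\Pi}y\cdot x,$$
where $\Pi$ is the finite set of vertices of $\{y\in C^*:y^0=1\}$. On $C$ we have $0\le\ell\le b$, the function $b$ is comparable to the norm, and $\ell$ vanishes exactly on $\partial C$.

The letters $c,K$ denote positive constants which may change from line to line. They depend only on $d$, the costs, the bounds in (B), an upper bound for $T$, and, where relevant, on the function $\Phi$ and the constant in (D) below.

THE PROBLEM. Fix $x\in\operatorname{int}C$. The set $\mathcal A(x)$ consists of the adapted càdlàg $C$-valued processes with
$$dX^i_t=X^i_{t-}\,dS^i_t/S^i_t-dA^i_t,\qquad X_{0-}=x,$$
where the trading process $A$ is adapted, càdlàg and $\preceq$-increasing. The objective is
$$J(x)=\sup_{X\in\mathcal A(x)}E\,u(X_T).\tag{1}$$
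We assume:

(U1) *$u:C\to[-\infty,\infty)$ is concave, upper semicontinuous, $\preceq$-increasing, and finite on $\operatorname{int}C$;*

(U2) *$u^+(z)/|z|\to0$ as $|z|\to\infty$;*

(U3) *$\partial u(0)=\emptyset$.*

Here $\partial u$ is the supergradient of $u$, extended by $-\infty$ outside $C$.

THE DUAL PROBLEM. Let $\mathcal Z$ be the set of continuous adapted $C^*$-valued processes $Y$ for which every $S^iY^i$ is a local martingale. Let $\mathcal M\subset\mathcal Z$ be the subset for which they are all martingales. By (B) there is a positive frictionless deflator $H$, with $H_0=1$, making every $HS^i$ a martingale. So $Hy\in\mathcal M$ for all $y\in C^*$.

For $Y\in\mathcal Z$ and $X\in\mathcal A(x)$, integration by parts shows that $Y\cdot X+\int Y\cdot dA$ is a non-negative local martingale. Hence $Y\cdot X$ is a supermartingale. With $V(y)=\sup_{z\in C}\{u(z)-z\cdot y\}$, the dual problem is
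$$\inf_{Y\in\mathcal Z}\{E\,V(Y_T)+Y_0\cdot x\}.\tag{2}$$
A minimiser is an *optimal deflator*. We say that it has a *bubble* if $S^0Y^0$ is not a martingale on $[0,T]$.

### 2.2 The examples

In both examples $u=U\circ\Phi$. The function $U$ is strictly concave and $C^1$ on $(0,\infty)$, with $U'(0+)=\infty$, $U'(\infty)=0$ and $U(0)=U(0+)$. The valuation rule $\Phi:C\to[0,\infty)$ is continuous, concave and positively homogeneous.

EXAMPLE A: LIQUIDATION. Here $\Phi=\ell$, as in Cvitanic & Karatzas (1996).

EXAMPLE B: MARKING TO MARKET. Here $\Phi>0$ on $C\setminus\{0\}$, so that $\Phi$ is comparable to $b$. The main case is $\Phi=b$. Another, for $d=1$, is the aggregator which Klein & Rogers (2007, Section 4.2) construct for consumption. It is a multiple of $\sqrt{p^2+q^2}+2\sqrt{pq}$, where $p$ and $q$ are the values of the position at the bid and at the ask, and its gradient blows up on $\partial C$.

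Conditions (U1)–(U3) hold in both examples. Where stated, we also assume

(D) *$U'(z/2)\le KU'(z)$ for all $z>0$.*

This holds if relative risk aversion is bounded above. It implies $U'(z')\le K\{1+(z/z')^K\}U'(z)$ for all $z,z'>0$.

## 3 General utilities.

We start with existence. The proof uses known methods and is in the Appendix.

**Proposition 1** *Under (U1)–(U3), problems (1) and (2) have solutions and the same finite value. For any solutions $X$ and $Y$, the process $Y\cdot X$ is a martingale, and*
$$Y_T\in\partial u(X_T),\qquad \int_{[0,T]}Y\cdot dA=0.\tag{3}$$

In particular $X_T\ne0$, and trading takes place only when $Y\in\partial C^*$.

The next estimate says that a large position cannot be carried for long on a small liquidation value. That transaction costs limit the returns of even a risk-neutral investor was shown, in a long-run setting, by Guasoni & Mayerhofer (2019).

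**Lemma 1** *For every $X\in\mathcal A(x)$ and $0\le s<t\le T$,*
$$E_s\,b(X_t)\le K\min\Big\{b(X_s),\ \frac{\ell(X_s)}{\sqrt{t-s}}\Big\},\qquad E_s\,\ell(X_T)\le K\ell(X_s).\tag{4}$$

*Proof.* Choose an $\mathcal F_s$-measurable $y\in\Pi$ with $y\cdot X_s=\ell(X_s)$, and put $L=y\cdot X$ and $B=b(X)$. By adding $\eta S^0e_0$ to $X$, and letting $\eta\downarrow0$ at the end, we may suppose that $L$ and $B$ are bounded away from zero.

Trading can only decrease $L$ and $B$. Their remaining drifts, and their volatilities $\sigma^L,\sigma^B$, are bounded by $KB$. In particular $e^{-Kv}B_v$ is a supermartingale, which gives $E_sB_t\le KB_s$.

Let $X^\circ=(X^1,\dots,X^d)$. Then $B-L\le K|X^\circ|$, and $|\sigma^L|\ge c|X^\circ|$ by (B). So there is a constant $\kappa_0>0$ such that
$$|\sigma^L-(L/B)\sigma^B|\ge cB\quad\text{whenever }L\le\kappa_0B.$$
Take $\kappa\le\kappa_0/\sqrt T$. For $s\le v<t$ set
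$$F=B\psi(z),\qquad z=\frac{L}{aB},\qquad a=\kappa\sqrt{t-v},\qquad \psi(z)=1-\big((1-z)^+\big)^3.$$
The function $\psi$ is concave and $C^2$. We have $\partial F/\partial L=\psi'/a\ge0$ and $\partial F/\partial B=\psi-z\psi'\in[0,\psi]$, so trading can only decrease $F$.

Where $z\ge1$, the remaining drift of $F$ is at most $KF$. Where $z<1$, Itô's formula bounds it by
$$KF+\frac{3B(1-z)^2z}{2(t-v)}+\frac{3KB(1-z)^2}{a}-\frac{3c^2B(1-z)}{a^2}\ \le\ KF+\frac{3B(1-z)}{a^2}\Big(\frac{\kappa^2}{2}+Ka-c^2\Big).$$
This too is at most $KF$ if $\kappa$ is a small enough constant. Thus $e^{-Kv}F_v$ is a non-negative supermartingale on $[s,t)$.

Now $F_s\le3L_s/(\kappa\sqrt{t-s})$, and $F_v\to B_{t-}\ge B_t$ as $v\uparrow t$. Fatou's lemma completes the first inequality in (4). The second follows from it:
$$E_s\,\ell(X_T)\le E_sL_T\le L_s+K\int_s^TE_sB_v\,dv\le K\ell(X_s).\qquad\square$$

From now on, $X$ is any optimal portfolio and $Y$ is any optimal deflator. Since $X_T\neq0$, Lemma 1 shows that $\ell(X_t)>0$ almost surely for each $t<T$.

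**Theorem 1** *Under (U1)–(U3), almost surely*
$$Y^0_t\le\frac{K}{\sqrt{T-t}}\,E_tY^0_T\qquad(0\le t<T),\tag{5}$$
*where $K$ does not depend on $u$. Consequently $S^0Y^0$ is a martingale on $[0,T)$.*

*Proof.* For any $\mathcal F_t$-measurable $k>0$, (3) gives
$$Y_T\cdot X_T\le u(X_T)-u(ke_0)+kY^0_T.$$
Since $Y\cdot X$ is a martingale, it follows that
$$E_tu(X_T)\le u(ke_0)\quad\Longrightarrow\quad Y^0_t\,\ell(X_t)\le Y_t\cdot X_t\le k\,E_tY^0_T.\tag{6}$$
We have $X_T\preceq Kb(X_T)e_0$, so by Jensen's inequality we may take $k=KE_tb(X_T)$. Lemma 1 gives (5) for each $t$, and continuity gives it for all $t$ simultaneously.

On any $[0,t]$ with $t<T$, the local martingale $S^0Y^0$ is therefore dominated by a uniformly integrable martingale, and so is a martingale. $\square$

## 4 The two examples resolved.

In both examples, (3) and $U'(0+)=\infty$ force $\Phi(X_T)>0$. Put
$$D=U'(\Phi(X_T)).$$
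Apply the supergradient inequality at $(1\pm\eta)X_T$ and at $X_T+\eta z$, and let $\eta\downarrow0$. Since $\Phi$ is superadditive, we obtain
$$Y_T\cdot X_T=D\,\Phi(X_T),\qquad Y_T\cdot z\ge D\,\Phi(z)\quad(z\in C).\tag{7}$$
In particular $Y^i_T\ge cD>0$. By the supermartingale property, every $Y^i$ is strictly positive on $[0,T]$.

**Lemma 2** *Assume (D), and suppose that either*

*(a) $\Phi(X_T)\le K\ell(X_T)$ almost surely, and $\Gamma_t=1$; or*

*(b) we are in Example B, and $\Gamma_t=(T-t)^{-1/2}$.*

*Then almost surely, for all $t<T$ and all $i$,*
$$Y^i_t\le K\Gamma_t\big(E_t\sqrt D\big)^2,\qquad S^i_tY^i_t\le K\Gamma_t\,E_t[S^i_TY^i_T].\tag{8}$$

*Proof.* By continuity we may fix $t$. Put $s=\sqrt{T-t}$ and $l=\ell(X_t)$. Let $\beta=l$ in case (a), and $\beta=\min\{b(X_t),l/s\}$ in case (b). Lemma 1 gives
$$E_t\Phi(X_T)\le K\beta.\tag{9}$$
By (B), the variable
$$\Xi=s^{-1}\max_i\sup_{t\le v\le T}|\log(S^i_v/S^i_t)|$$
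has conditional exponential moments of every order, bounded by constants. We first find a solvent continuation $X'$ of $X_t$ such that
$$\Phi':=\Phi(X'_T)\ge c\beta e^{-K\Xi}.\tag{10}$$

In case (a), liquidate at time $t$. In case (b), write $X_t=n+le_0$ with $n\in\partial C$. If $n=0$, hold the cash.

Otherwise, for $j\ge1$ let $X^{(j)}$ start from $n+se^{K_1j}b(n)e_0$, make no trades, and be discarded if it reaches $\partial C$. On $\{\Xi\le j\}$, price movements change the position $n$ by at most $(e^{sj}-1)|n|$ in norm. For a large constant $K_1$ the added cash strictly dominates this change, so on that event $X^{(j)}$ survives and $n\preceq X^{(j)}_T$.

Let $\theta=\min\{1,l/(2sb(n))\}$. The portfolio $\theta\sum_j(2e^{K_1})^{-j}X^{(j)}$ can be financed from $n+(l/2)e_0$. Keeping the other half of the cash in the bank, we obtain a continuation with
$$b(X'_T)\ge cl+\theta b(n)(2e^{K_1})^{-\Xi-1}.$$
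Since $l+\theta b(n)\ge\beta/2$, this proves (10).

Now put $I=Y_t\cdot X_t=E_t[D\Phi(X_T)]$. By (7), $E_t[D\Phi']\le E_t[Y_T\cdot X'_T]\le I$. So the event $\{\Phi(X_T)\le\Phi'/2\}$ contributes at most $I/2$ to $I$. Splitting its complement according to whether $\Phi(X_T)\le\beta$, we get
$$I\le2\beta\,E_tU'(\Phi'/2)+2U'(\beta)\,E_t\Phi(X_T)\le K\beta U'(\beta),$$
by (D), (9) and (10). As $I\ge lY^0_t$, this yields $Y^i_t\le K\Gamma_tU'(\beta)$.

Finally, (9), Markov's inequality and (D) give $P_t(D\ge cU'(\beta))\ge1/2$. We also have $P_t(S^i_T\ge cS^i_t)\ge3/4$ and $Y^i_T\ge cD$. Both inequalities in (8) follow. $\square$

### 4.1 Example A: liquidation

**Theorem 2** *In Example A, no optimal deflator has a bubble. If (D) holds, every optimal deflator belongs to $\mathcal M$.*

*Proof.* By Jensen's inequality we may take $k=E_t\ell(X_T)$ in (6). Lemma 1 then gives $Y^0_t\le KE_tY^0_T$, so $S^0Y^0$ is dominated by a uniformly integrable martingale on the whole of $[0,T]$. Under (D), Lemma 2(a) gives the same for every $S^iY^i$. $\square$

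REMARK. Thus $S^0_TY^0_T/Y^0_0$ is the density of an equivalent measure under which the shadow prices $S^iY^i/Y^0$, discounted by $S^0$, are local martingales. Under (D) they are martingales, and the attainment hypothesis of Cvitanic & Karatzas (1996) holds. No asymptotic elasticity condition is needed.

### 4.2 Example B: marking to market

**Theorem 3** *In Example B, assume (D). Assume also either that $\Phi$ is Lipschitz, or that $d=1$ and the coefficients are constant. For any optimal portfolio $X$ and any optimal deflator $Y$, the following are equivalent:*

*(i) $Y$ has no bubble;*

*(ii) $Y\in\mathcal M$;*

*(iii) $X^i_T\ge0$ almost surely, for $i=0,\dots,d$.*

*If $\Phi$ is Lipschitz, then for every stopping time $\tau$ we also have*
$$c\sqrt{T-\tau}\ \le\ \frac{E_\tau Y^0_T}{Y^0_\tau}\ \le\ K\sqrt{T-\tau}\qquad\text{on }\{\tau<T,\ Y_\tau\in\partial C^*\}.\tag{11}$$

The idea is as follows. By (7), $Y_T\in\operatorname{int}C^*$. But an investor with a negative holding may be forced to trade just before $T$, and at that moment $Y\in\partial C^*$. The next lemma shows that little mass can move from the boundary to the interior in a short time, so the rest must be lost.

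**Lemma 3** *In Example B, assume (D). Let $n$ be one of the generators of $C$, let $t_1\le T$, let $\tau$ be a stopping time, and put $h=t_1-\tau$. On $\{\tau<t_1,\ n\cdot Y_\tau=0\}$,*
$$E_\tau[n\cdot Y_{t_1}]\le K\big\{hY^0_\tau+h^{1/4}(Y^0_\tau\,E_\tau D)^{1/2}\big\}.\tag{12}$$

*Proof.* Let $Z$ be any coordinate $Y^i$. Since $S^iZ$ is a positive local martingale,
$$dZ=Z(\alpha\cdot dW+\mu\,dt),\qquad|\mu|\le K(1+|\alpha|).$$
Put $\bar Z_v=\sup_{[\tau,v]}Z$. Lemma 2(b) and Doob's $L^2$ inequality, applied to the martingale $E_t\sqrt D$, give
$$E_\tau\bar Z_v\le K(T-v)^{-1/2}E_\tau D\qquad(\tau\le v<T).$$

We convert this into a bound on $\alpha$, in the manner of the reverse $L\log L$ inequality of Gundy (1969). The process $Z\log(Z/\bar Z)$ starts from zero at $\tau$ and is non-positive. Its differential is
$$\big(1+\log(Z/\bar Z)\big)\,dZ+\tfrac12Z|\alpha|^2dt-d\bar Z.$$
Since $Z|1+\log(Z/\bar Z)|\le(Z\bar Z)^{1/2}$, the drift of the first term is at least $-\frac14Z|\alpha|^2-K\bar Z$. Localisation and monotone convergence yield
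$$E_\tau\int_\tau^vZ|\alpha|^2dt\le KE_\tau\bar Z_v\le K(t_1-v)^{-1/2}E_\tau D\qquad(\tau\le v<t_1).$$

Multiply by $\frac34(t_1-v)^{-1/4}$ and integrate over $v\in(\tau,t_1)$. This gives
$$E_\tau\int_\tau^{t_1}Z|\alpha|^2(t_1-t)^{3/4}dt\le Kh^{1/4}E_\tau D.$$
On the other hand $E_\tau Z_t\le KY^0_\tau$ for $t\ge\tau$, so
$$E_\tau\int_\tau^{t_1}Z\,(t_1-t)^{-3/4}dt\le Kh^{1/4}Y^0_\tau.$$
By the Cauchy–Schwarz inequality, $E_\tau\int_\tau^{t_1}Z|\mu|\,dt$ is bounded by the right-hand side of (12).

The process $n\cdot Y$ is non-negative, starts from zero at $\tau$, and its drift is a fixed linear combination of the drifts just estimated. Localisation and Fatou's lemma give (12). $\square$

To pass from $D$ to $Y^0_T$ we need two facts about the terminal position. Both are proved in the Appendix, and the second is used only when $\Phi$ is not Lipschitz.

**Lemma 4** *In Example B, $X_T\in\operatorname{int}C$ almost surely.*

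**Lemma 5** *In Example B, assume (D), and suppose that $d=1$ and the coefficients are constant. Put $\zeta=\ell(X_T)/b(X_T)$. For every stopping time $\tau$ and every $s>0$,*
$$E_\tau[D;\ \zeta\le s]\le K\min\{s,\sqrt{T-\tau}\}\,Y^0_\tau\qquad\text{on }\{\tau<T,\ Y_\tau\in\partial C^*\}.$$

*Proof of Theorem 3.* We first work on $\{\tau<T,\ Y_\tau\in\partial C^*\}$, with $h=T-\tau$. There $n\cdot Y_\tau=0$ for one of the finitely many generators $n$, while $n\cdot Y_T\ge cD$ by (7). Lemma 3 with $t_1=T$ is then a quadratic inequality for $(E_\tau D)^{1/2}$, and it gives
$$E_\tau D\le K\sqrt h\,Y^0_\tau.\tag{13}$$

By (3) and Lemma 4, $Y^0_T\le D\,\partial_0^-\Phi(X_T)$, where $\partial^-_0$ is the left derivative in the direction $e_0$. If $\Phi$ is Lipschitz, then (13) gives the upper bound in (11). The lower bound is Theorem 1.

Suppose instead that $d=1$ and the coefficients are constant. Let $n_1,n_2$ span the edges of $C$, with $b(n_j)=1$. Let $g$ be the larger of the left derivatives of the two functions $s\mapsto\Phi(n_j+se_0)$. Then $g$ is non-increasing, $g\ge\Phi(e_0)$, and $g$ is integrable at zero.

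We can write $X_T=kn_j+\ell(X_T)e_0$ with $0\le k\le b(X_T)$, so homogeneity gives $\partial_0^-\Phi(X_T)\le g(\zeta)$. Each level set $\{g>v\}$ is an interval with left endpoint zero. Applying Lemma 5 to these intervals and integrating over $v$, we find
$$E_\tau Y^0_T\le KY^0_\tau\int_0^{\sqrt h}g(s)\,ds.$$

So in either case there is a deterministic function $\omega$, with $\omega(0+)=0$, such that
$$E_\tau Y^0_T\le\omega(T-\tau)\,Y^0_\tau\qquad\text{on }\{\tau<T,\ Y_\tau\in\partial C^*\}.\tag{14}$$

(i)⇒(iii). Under (i) we have $E_\tau Y^0_T\ge cY^0_\tau$. Take $t_0<T$ close to $T$, and apply (14) to the first time in $[t_0,T)$ at which $Y\in\partial C^*$. We see that almost surely there is no such time. Since also $Y_T\in\operatorname{int}C^*$, there is no trading in $[t_0,T]$.

By (B) and Girsanov's theorem, we can give the processes $\log(S^j/S^0)$, $j\ge1$, any constant drifts after $t_0$ under an equivalent measure, while their volatilities remain bounded. So, with positive conditional probability, any chosen asset $i\in\{0,\dots,d\}$ outperforms all the others on $[t_0,T]$ by as large a factor as we please. If $X^i_{t_0}<0$ with positive probability, this would make $b(X_T)<0$ with positive probability, which is impossible. Hence
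$$X^i_t\ge0\quad\text{for all $i$ and all }t\in[t_0,T].\tag{15}$$

(iii)⇒(ii). On the positive orthant $\Phi\le K\ell$. So Lemma 2(a) applies, and every $S^iY^i$ is dominated by a uniformly integrable martingale.

(ii)⇒(i) is immediate. $\square$

REMARK. The proof shows that if (iii) fails, then for every $t_0<T$ the deflator meets $\partial C^*$ in $[t_0,T)$ with positive probability. By (11), the exponent in Theorem 1 cannot be improved.

### 4.3 The Black–Scholes model

**Corollary 1** *Let $d=1$, with constant coefficients $r,\rho,\sigma$. Let $u(z)=U(z^0+z^1)$, where $U'(v)=v^{-\gamma}$ and $\gamma>0$. Suppose that $\nu=\rho-r-\gamma\sigma^2>0$, and put*
$$T^*=\nu^{-1}\log(1+\delta).$$
*If $T>T^*$, every optimal deflator has a bubble, for every initial position $x\in\operatorname{int}C$. If $T\le T^*$ and $x=(0,x^1)$, no optimal deflator has a bubble.*

*Proof.* By discounting we may take $r=0$. Write $S=S^1$, and define
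$$G_t=\frac{E_tS_T^{1-\gamma}}{S_t},\qquad \bar R_t=\min\{1+\delta,\ e^{\nu(T-t)}\},\qquad \bar Y=(G/\bar R,\ G).$$
Then $\bar Y$ takes values in $C^*$, $\bar Y_T=S_T^{-\gamma}\mathbf 1$, and $S\bar Y^1$ is a martingale. Since $E_tS_T^{-\gamma}=e^{-\nu(T-t)}G_t$, the process $\bar Y^0$ is a supermartingale, and it is a martingale if $T\le T^*$.

Suppose that $T\le T^*$ and $x=(0,x^1)$. Then $\bar Y\in\mathcal M$, so every $X'\in\mathcal A(x)$ satisfies $E[S_T^{-\gamma}(b(X'_T)-x^1S_T)]\le0$. By concavity it is optimal to hold the stock, and Theorem 3 excludes a bubble.

Now suppose that $T>T^*$ and that $Y$ has no bubble. Then $Y\in\mathcal M$ by Theorem 3, and $Y_T=D\mathbf 1$ by Lemma 4. Put $R=Y^1/Y^0$. We claim that, for $t<T$,
$$X^0\ge0\text{ on }[t,T]\text{ a.s.}\quad\Longrightarrow\quad R_t\ge e^{\nu(T-t)}\text{ a.s.}\tag{16}$$

To prove this, let $k(a)=(X^0_t/a+X^1_t)/S_t$, which is positive and non-increasing on $[1-\varepsilon,1+\delta]$. Because $X^0\ge0$, the process $\bar Y\cdot X$ is a supermartingale on $[t,T]$. Together with $Y\in\mathcal M$, this gives
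$$E_t\big[S_T^{-\gamma}\big(b(X_T)-k(\bar R_t)S_T\big)\big]\le0,\qquad E_t\big[D\big(k(R_t)S_T-b(X_T)\big)\big]=0.$$
By strict concavity,
$$E_tU(k(R_t)S_T)\le E_tU(b(X_T))\le E_tU(k(\bar R_t)S_T),$$
with equality on the right only if $b(X_T)=k(\bar R_t)S_T$.

On $\{R_t\le\bar R_t\}$ equality must hold throughout. There $D$ is an $\mathcal F_t$-measurable multiple of $S_T^{-\gamma}$, so
$$R_t=\frac{E_t[DS_T]}{S_tE_tD}=e^{\nu(T-t)}.$$
On the complement, $\bar R_t<R_t\le1+\delta$, so $R_t>e^{\nu(T-t)}$. This proves (16).

Let $t_1$ be the least time such that almost surely $X^0\ge0$ on $[t_1,T]$. By (15), $t_1<T$. By (16), $t_1\ge T-T^*>0$ and $R_{t_1}\ge1$.

The vector $n=(-(1-\varepsilon),1)$ is a multiple of a generator of $C$, and $n\cdot Y_{t_1}\ge\varepsilon Y^0_{t_1}$. If $\tau$ is the first zero of $n\cdot Y$ in $[t_1-h,t_1)$, then Lemma 3 and the martingale property give $\varepsilon Y^0_\tau\le Kh^{1/4}Y^0_\tau$. So for small $h$ there is almost surely no such zero.

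By (3), the only trades in $[t_1-h,t_1]$ are then purchases of stock. Hence $X^0$ is non-increasing there, and so it is non-negative there. This contradicts the choice of $t_1$. $\square$

REMARK: THE CLOSURE OF THE DUAL SET. The processes in the class $\mathcal Y_0(y)$ of Klein & Rogers (2007) belong to $\mathcal M$. When there is a bubble, no element of $\mathcal M$ attains the dual value, and since $V$ is decreasing, neither does anything dominated by one. So an enlargement is necessary. Proposition 1 shows that admitting local martingales is enough.

REMARK: COLLATERAL. A bubble means that, at the margin, a unit of the bank account held from the start is worth strictly more than the same unit delivered at $T$. The first can serve as collateral against a forced trade just before the horizon, and the second cannot.

We have not settled the case of a general $\Phi$ which vanishes on $\partial C$, nor whether the second assertion of Theorem 2 needs (D).

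## 5 Appendix: Proofs of auxiliary results.

We use the hedging theorem of Kabanov & Last (2002, Theorem 3.2); see also Campi & Schachermayer (2006, Theorem 4.1) and, for $d=1$, Klein & Rogers (2007, Proposition 5). In the present market it reads:

(H) *An $\mathcal F_T$-measurable $C$-valued $f$ equals $X_T$ for some $X\in\mathcal A(x)$ if and only if $E[Z_T\cdot f]\le Z_0\cdot x$ for all $Z\in\mathcal M$.*

The portfolios of Kabanov & Last are only required to be bounded below. Testing against $Hy$, $y\in C^*$, shows that such a portfolio stays in $C$ if it ends there.

**Proof of Proposition 1.** We use forward convex combinations as in Lemma A1.1 of Delbaen & Schachermayer (1994): a sequence of non-negative variables, whose convex hull is bounded in probability, has such combinations converging almost surely to a finite limit.

*Step 1: the primal problem.* Liquidating at time zero shows that $J(x)>-\infty$. The attainable terminal values form a convex set. It is bounded in $L^1$ by Lemma 1, and closed under almost sure limits by (H) and Fatou's lemma. By (U2) the variables $u^+(X_T)$ are uniformly integrable. So $J(x)<\infty$, and convex combinations of a maximising sequence converge to a maximiser.

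*Step 2: a minimising sequence.* We follow Kramkov & Schachermayer (1999) and Klein & Rogers (2007). Fix $k>0$ such that the constant $2ke_0$ is attainable. Take increasing compact convex sets $C_m\subset\operatorname{int}C$ which contain $ke_0$ and have union $\operatorname{int}C$. Then
$$V_m(y)=\max_{z\in C_m}\{u(z)-z\cdot y\}\uparrow V(y).$$

The $C_m$-valued random variables $f$ form a $\sigma(L^\infty,L^1)$-compact convex set. On it, $f\mapsto Eu(f)$ is concave and $L^2$-continuous, hence upper semicontinuous in that topology. The minimax theorem (Aubin & Ekeland (1984), p. 319) gives
$$\inf_{Z\in\mathcal M}\{EV_m(Z_T)+Z_0\cdot x\}=\sup_f\inf_{Z\in\mathcal M}\{Eu(f)-E[Z_T\cdot f]+Z_0\cdot x\}\le J(x).$$
The last step holds because $\mathcal M$ is a cone, so by (H) the inner infimum is $-\infty$ unless $f$ is attainable.

Choose $Z^m\in\mathcal M$ with $EV_m(Z^m_T)+Z^m_0\cdot x\le J(x)+1/m$. We have $V_m(y)\ge u(ke_0)-ky^0$ and $2kE[Z^{m,0}_T]\le Z^m_0\cdot x$. So $Z^m_0\cdot x$ is bounded, and hence so is $Z^m_0$. By a diagonal argument, forward convex combinations of the $Z^m$ converge almost surely at all rational times and at $T$, to a limit $\tilde Z$.

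Fix $\eta>0$, and $m$ so large that $\eta e_0\in C_m$. The function $V_m(y)+\eta y^0$ is continuous, convex and bounded below. Fatou's lemma gives
$$EV_m(\tilde Z_T)+\tilde Z_0\cdot x\le J(x)+\eta\sup_jE[Z^{j,0}_T].$$
Letting $m\to\infty$ and then $\eta\downarrow0$, we obtain $EV(\tilde Z_T)+\tilde Z_0\cdot x\le J(x)$.

*Step 3: a local martingale above the limit.* As in Föllmer & Kramkov (1997), put $G_t=\tilde Z_{t+}$ for $t<T$, and $G_T=\tilde Z_T$. By Fatou's lemma, $G$ is a càdlàg $C^*$-valued process, and $G\cdot X$ is a supermartingale for every solvent portfolio $X$ started at a rational time. In particular
$$d(S^iG^i)=dM^i-S^i\,d\Lambda^i,$$
with $M^i$ a local martingale and $\Lambda^i$ previsible and increasing. We claim that $d\Lambda$ takes values in $C^*$; compare Lemma 3.5 of Czichowsky, Schachermayer & Yang (2017).

For rational $s$ and rational $z\in\operatorname{int}C$, let $X^{s,z}$ hold the position $z$ from time $s$, and be discarded when it reaches $\partial C$. Before that time, the finite variation part of $G\cdot X^{s,z}$ is $-\int X^{s,z}\cdot d\Lambda$, so $X^{s,z}\cdot d\Lambda\ge0$ there. For each $t>0$ we have $X^{s,z}_t\to z$ as $s\uparrow t$. So the density of $\Lambda$ with respect to its variation has non-negative product with every such $z$, which proves the claim. The portfolios $X^{0,z}$ show likewise that $\tilde Z_0-G_0\in C^*$.

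Now define
$$Y_t=G_t+H_t\Big(\tilde Z_0-G_0+\int_{(0,t]}H_s^{-1}\,d\Lambda_s\Big).$$
Integration by parts shows that $Y\in\mathcal Z$. Moreover $Y_0=\tilde Z_0$ and $Y_T-\tilde Z_T\in C^*$. Hence $EV(Y_T)+Y_0\cdot x\le J(x)$.

*Step 4: conclusion.* For all $X\in\mathcal A(x)$ and $Y\in\mathcal Z$,
$$Eu(X_T)\le EV(Y_T)+E[Y_T\cdot X_T]\le EV(Y_T)+Y_0\cdot x-E\int_{[0,T]}Y\cdot dA.$$
So the deflator of Step 3 is optimal, and equality holds throughout for every optimal pair. This gives (3) and the martingale property of $Y\cdot X$. $\square$

**Proof of Lemma 4.** Let $N_t$ be the event that there is no trading in $(t,T]$. Since $Y$ is continuous and $Y_T\in\operatorname{int}C^*$, the events $N_t$ increase to an almost sure event as $t\uparrow T$.

Fix $y\in\Pi$ and let $F=\{y\cdot X_T=0\}$. By martingale convergence, $P_t(F\cap N_t)\to1_F$ almost surely along a sequence $t\uparrow T$. On $F\cap N_t$,
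$$\xi_t:=\sum_iy^iX^i_t\,(S^i_T/S^i_t-1)=-y\cdot X_t\le0.$$

On $F$ we have $X_t\to X_T$, and the stock holdings in $X_T$ are not all zero because $X_T\ne0$. By (B), it follows that on $F$, as $t\uparrow T$, the variable $\xi_t/\sqrt{T-t}$ has conditional mean tending to zero, conditional variance bounded away from zero, and bounded conditional fourth moment. Hölder's inequality then gives $\liminf P_t(\xi_t>0)>0$ on $F$. This is compatible with $P_t(F\cap N_t)\to1_F$ only if $P(F)=0$. $\square$

**Proof of Lemma 5.** We use (13), whose proof did not involve this lemma.

Let $t<T$ be a stopping time, let $h'=T-t$, and let $N_t$ be as above. We first show that, for $s\le\sqrt{h'}$ smaller than a suitable constant,
$$E_t[D;\ N_t,\ \zeta\le s]\le K\frac{s^2}{h'}\,U'(b(X_t))\le K\frac{s^2}{h'}\,E_tD.\tag{17}$$
The second inequality follows from $E_tb(X_T)\le Kb(X_t)$, Markov's inequality and (D).

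For the first, note that for small $s$ the event requires $X_t$ to have a negative coordinate. Without trading, the position is then solvent just as long as $\log(S^1/S^0)$ stays on one side of an $\mathcal F_t$-measurable barrier. Let $a$ and $v$ be the distances from the barrier at times $t$ and $T$.

On the event in (17) we have $v\le Ks$ and $b(X_T)\ge c|X^0_t|\ge ce^{-a}b(X_t)$. By (D), $D\le Ke^{Ka}U'(b(X_t))$ there. By the reflection principle for Brownian motion with drift, the density of $v$ on paths which do not cross the barrier is at most
$$Kav\,(h')^{-3/2}e^{-ca^2/h'}\qquad(v\le K\sqrt{h'}).$$
Integrating over $v\le Ks$ proves (17).

Now put $h=T-\tau$. By (13), and monotonicity in $s$, it is enough to treat $s=2^{-m}\sqrt h$ for large integers $m$. Let $t_k=T-4^{-k}h$, and let $F_k$ be the event that $Y$ meets $\partial C^*$ during $[t_k,t_{k+1}]$. Apply (13) at the first such meeting. Since $S^0Y^0$ is a supermartingale,
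$$E_\tau[D;\ F_k]\le K2^{-k}\sqrt h\,Y^0_\tau.$$

The event $F_0$ occurs, and only finitely many $F_k$ occur, so we may split according to the last one. The indices $k\ge m$ contribute at most $KsY^0_\tau$. If the last index is $k<m$, there is no trading after $t_{k+1}$. Since $F_k\in\mathcal F_{t_{k+1}}$, (17) bounds this contribution by
$$K4^{k-m}\,E_\tau[D;\ F_k]\le K2^{k-2m}\sqrt h\,Y^0_\tau.$$
The sum over $k<m$ is again at most $KsY^0_\tau$. $\square$
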